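# From scores to estimators: the maxisets that can be reached in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of functions can be estimated in polynomial time at the rate $\epsilon^{4s/(1+2s)}$, in the Gaussian sequence model with known noise level $\epsilon$ and quadratic risk. Call *score* a possibly randomised statistic whose exponential has mean at most one under pure noise. The gain in code length achieved by a lossless compressor is an example. We turn any score into an estimator by evaluating it at polynomially many points, with no smoothness, convexity or sequential structure required. On a given ball, and from data whose noise variance is smaller by a constant factor, the risk is at most a constant times one plus the redundancy of the score. It follows that a class lies in the maxiset of a polynomial-time procedure if and only if it lies in a Besov space and in the redundancy space of a polynomial-time score. Here procedures are randomised, use the first $\epsilon^{-2}$ coefficients and work in real arithmetic. Keep-or-kill procedures have a similar characterisation, and scores are combined by taking their maximum. The same construction turns tests of exponentially small level, and upper bounds on the support function of a bounded set, into estimators.

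**Keywords:** data compression; maximal spaces; polynomial-time estimation; redundancy; thresholding rules; wavelet methods

*AMS Subject Classifications*: 62G05, 62G20, 62B10, 68Q25

## 1. Introduction

Wavelet procedures are commonly compared through their maxisets, the sets of functions that they estimate at a given rate (Cohen, DeVore, Kerkyacharian, and Picard 2001b; Kerkyacharian and Picard 2002). When two maxisets are not nested, Autin, Freyermuth, and von Sachs (2012) recommend combining the procedures. Their rules attach a score to each empirical coefficient. Under large-deviation and sparsity conditions, the maximum of two scores defines a rule whose maxiset contains both of the original ones.

This invites the question of how far maxisets can be enlarged by rules that can actually be computed. Model selection over rich collections has large maxisets (Autin, Le Pennec, Loubes, and Rivoirard 2010), but in general it requires an exponential search. The attraction of a score is that it only has to be evaluated.

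In this paper, we show that evaluating a score is a complete method of estimation. We attach a single score $h$ to the whole data vector and ask only that $\mathbb E e^{h(Z)}\le1$ for a standard Gaussian vector $Z$. Its redundancy $K_h(\mu)$ is its expected shortfall from the log-likelihood ratio of the true mean $\mu$. From the observation $2\mu+Z$ and polynomially many values of $h$, we construct an estimator satisfying

$$\mathbb E\|\hat\mu-\mu\|^2\le 4K_h(\mu)+8\tag{1}$$

for every $\mu$ in a given ball (Theorem 4.4). The function $h$ may be discontinuous, and its gradient may vanish almost everywhere. Together with a classical converse, Equation (1) characterises the classes contained in the maxiset of a polynomial-time procedure (Theorem 4.6). No complexity-theoretic hypothesis is used.

The belief that good compression and good denoising go together has guided wavelet estimation from its beginnings (Donoho 1993; Cohen, Dahmen, Daubechies, and DeVore 2001a). If computation is ignored, risk bounds in terms of redundancy are well known. Their estimators, however, need more than the length of a code:

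- Barron and Cover (1991) minimise a two-part description length.
- Yang and Barron (1999) use the conditional densities of the coding distribution, and the identities of George, Liang, and Xu (2006) concern posterior means. For a general density, both require high-dimensional integration.
- The denoisers of Natarajan (1995), Donoho (2002) and Song, Özgür, and Weissman (2025) return the reconstruction of a lossy coder, which must itself find a good approximation of the data.

To our knowledge, no earlier method obtains Equation (1) from polynomially many evaluations of an arbitrary score.

The closest algorithmic ideas come from learning theory. Cover (1967) and Rakhlin, Shamir, and Sridharan (2012) predict by averaging a potential over simulated future data. We borrow this device, but not the stability or admissibility conditions that they impose on the potential. Vadhan (2017) and Kothari and Livni (2018) convert refutation algorithms into classifiers, with a polynomial increase of the sample size. Impagliazzo and Levin (1990) and Hirahara and Nanashima (2023) obtain general efficient predictors on the assumption that one-way functions do not exist. Our new ingredient is a feedback step: the point at which the score is evaluated is moved by the difference between the current estimate and fresh data. This dispenses with stability and costs only a constant factor in sample size.

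Sections 2 and 3 fix the model and the maxiset framework. Section 4 contains the construction and the main results. Section 5 deals with the combination of scores and the limits of the method, and Section 6 gives applications. Proofs are collected in the appendix.

## 2. Background of study

Fix an orthonormal wavelet basis of $L_2([0,1])$, and list the coefficients of $f$ as $\theta_1,\theta_2,\dots$ by increasing level. For $N=2^J$, $J\in\mathbb N$, we observe

$$\hat\theta_i=\theta_i+\epsilon\xi_i,\qquad 1\le i\le N,\qquad \epsilon=N^{-1/2},\tag{2}$$

where the $\xi_i$ are i.i.d. $\mathcal N(0,1)$. Equivalently, we observe

$$Y^{(N)}=\mu_N(f)+Z,\qquad \mu_N(f)=\sqrt N\,(\theta_1,\dots,\theta_N).$$

Throughout, $Z$ is a standard Gaussian vector, $\varphi$ is its density and $\|\cdot\|$ is the Euclidean norm. The log-likelihood ratio of $\mathcal N(\mu,I)$ to $\mathcal N(0,I)$ is

$$L_\mu(x)=\langle\mu,x\rangle-\tfrac12\|\mu\|^2 .$$

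A *procedure* $\hat f=(\hat f_N)$ is a sequence of possibly randomised estimators. The estimator $\hat f_N$ is based on $Y^{(N)}$ and takes its values in the span of the first $N$ basis functions. The procedure is *keep-or-kill* if its $i$th coefficient always belongs to $\{0,\hat\theta_i\}$.

We count real arithmetic operations, square roots, comparisons and draws of a standard normal variable at unit cost. A sequence of maps indexed by $N$ is *polynomial-time* if a single program computes it in a number of operations bounded by a polynomial in $N$. Our constructions use the given score or procedure only as a subroutine, so they remain valid if further operations are allowed.

## 3. Maxiset approach

For $s>0$, the maxiset of a procedure at the rate $\epsilon^{4s/(1+2s)}$ is

$$\mathrm{MS}(\hat f,s)=\Big\{f:\ \limsup_{N\to\infty}N^{2s/(1+2s)}\,\mathbb E\|\hat f_N-f\|_2^2<\infty\Big\}.$$

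This rate carries no logarithmic factor. Two familiar spaces, which we regard as conditions on the coefficients, will appear:

$$\mathcal B^{u}_{2,\infty}=\Big\{f:\ \sup_N N^{2u}\sum_{i>N}\theta_i^2<\infty\Big\},$$

$$W(s)=\Big\{f:\ \sup_N N^{2s/(1+2s)}\sum_{i\ge1}\min(\theta_i^2,N^{-1})<\infty\Big\}.$$

The Besov space accounts for the coefficients that are not observed. The weak Besov space $W(s)$ accounts for the risk of the keep-or-kill oracle. Neither records whether the structure of $f$ can be found from noisy data in reasonable time. That is the role of the space introduced in Definition 4.5.

## 4. Maxiset properties of polynomial-time procedures

### 4.1. Estimators built from scores

**Definition 4.1.** A *score* on $\mathbb R^N$ is a real measurable function $h(x)=h(x,\omega)$, where $\omega$ is an independent random seed, such that $\mathbb E e^{h(Z)}\le1$. Its *redundancy* at $\mu$ is

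$$K_h(\mu)=\mathbb E\,(L_\mu-h)(\mu+Z)=\tfrac12\|\mu\|^2-\mathbb E\,h(\mu+Z).$$

Expectations include the seed.

A change of measure gives

$$\mathbb E\,e^{(h-L_\mu)(\mu+Z)}=\mathbb E\,e^{h(Z)}\le1,\tag{3}$$

so $K_h(\mu)$ is well defined in $[0,\infty]$. A deterministic score has the form $h=\ln(q/\varphi)$ with $\int q\le1$. In that case $K_h(\mu)$ is the Kullback–Leibler divergence of $\mathcal N(\mu,I)$ from $q$. In the language of testing, $e^h$ is an e-variable (Grünwald, de Heide, and Koolen 2024).

A good score is thus close, in a weak sense, to an affine function of slope $\mu$. The next construction recovers that slope.

**Definition 4.2.** Let $M\ge1$, let $H:\mathbb R^N\to[0,M]$ be measurable, and let $r\ge2M$ be an integer. Put

$$n=r^2,\qquad T=n-r,\qquad \sigma_j=\sqrt{1-j/n}.$$

Given $Y\sim\mathcal N(\vartheta,I)$, use Lemma A.1 to produce independent vectors $Y^0,\dots,Y^{n-1}$ with law $\mathcal N(\vartheta/\sqrt n,I)$. Starting from $X_0=0$, compute for $0\le j<T$

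$$w_j=\frac1{n\sigma_j}\sum_{i=1}^nH(X_j+\sigma_j\zeta_{ji})\,\zeta_{ji},\qquad X_{j+1}=X_j+\frac{w_j}{n}-\frac{Y^j}{\sqrt n},\tag{4}$$

where the $\zeta_{ji}$ are fresh independent standard Gaussian vectors. The *feedback estimator* is

$$\hat\vartheta=\frac1n\sum_{j<T}w_j .$$

It uses at most $r^4$ values of $H$ and $O(Nr^4)$ other operations. The vector $w_j$ is the usual Monte Carlo gradient of a Gaussian smoothing of $H$ (Nesterov and Spokoiny 2017).

**Theorem 4.3.** *For $p\ge1$ and $\vartheta\in\mathbb R^N$, let*

$$\Lambda_p(\vartheta)=\ln\mathbb E\exp\big\{p\,\big(H(Z)-\mathbb EH(Z)-\langle\vartheta,Z\rangle\big)\big\}.$$

*The estimator of Definition 4.2 satisfies, for all such $p$ and $\vartheta$,*

$$\mathbb E\|\hat\vartheta-\vartheta\|^2\le\frac{2\Lambda_p(\vartheta)}{2p-1}+\frac{8NM^2+3M\|\vartheta\|^2}{r}.$$

*Remark 1.* The recursion (4) is a gradient ascent on a smoothed version of $D(z)=H(z)-\langle\vartheta,z\rangle$. The data supply the unknown part of the gradient. The noise that they bring is offset exactly by the decrease of the smoothing variance $\sigma_j^2$.

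An error $e=w_j-\vartheta$ raises the mean of $D$ by about $\|e\|^2/n$. It adds at most $\|e\|^2/(2n)$ to the relative entropy of the path. A rise in excess of the entropy spent is bounded by $\Lambda_1$, and so the errors are bounded too. The control of entropy by the energy of a drift is classical (Boué and Dupuis 1998; Lehec 2013). For $p=1$, the constant 2 is attained when $H=0$.

We now apply Theorem 4.3 to a score recentred at an independent part of the data.

**Theorem 4.4.** *Let $h$ be a score on $\mathbb R^N$ and let $M\ge1$. Each of the following randomised estimators uses $h$ only through at most $\lceil14NM^2\rceil^4$ evaluations. Its number of other operations is polynomial in $N$ and $M$.*

(a) *Let $0<\tau<1$ and $\kappa\ge\tau+(1-\tau)^{-1}$. There is an estimator based on $\sqrt\kappa\,\mu+Z$ such that*

$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{2K_h(\mu)+4}{\tau}\qquad\text{whenever }\|\mu\|^2\le M.$$

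(b) *There is an estimator based on $2\mu+Z$ such that*

$$\mathbb E\|\hat\mu-\mu\|^2\le\|\mu\|^2-\mathbb E\,h(\mu+Z)+2\qquad\text{whenever }\|\mu\|^2\le M.$$

Equation (1) is part (a) with $\tau=1/2$ and $\kappa=4$. Any $\kappa>1$ is allowed if $\tau$ is small enough. Part (b) is intended for scores that capture only a small fraction of the energy of the signal.

### 4.2. Maxiset results

From now on, a score may also mean a sequence $h=(h_N)$ with $h_N$ a score on $\mathbb R^N$.

**Definition 4.5.** For $s>0$, the *redundancy space* of $h=(h_N)$ is

$$\mathcal C_h(s)=\Big\{f:\ \limsup_{N\to\infty}N^{-1/(1+2s)}K_{h_N}\big(\mu_N(f)\big)<\infty\Big\}.$$

We put $\mathcal G_h(s)=\mathcal B^{s/(1+2s)}_{2,\infty}\cap\mathcal C_h(s)$.

**Theorem 4.6.** *Consider model (2) and the procedures of Section 2.*

(a) *For every polynomial-time score $h$, there is a polynomial-time procedure $\hat f^h$ such that*

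$$\mathcal G_h(s)\subset\mathrm{MS}(\hat f^h,s)\qquad\text{for all }s>0.$$

(b) *For every polynomial-time procedure $\hat f$, there is a polynomial-time score $h$ such that*

$$\mathrm{MS}(\hat f,s)\subset\mathcal G_h(s)\qquad\text{for all }s>0.$$

*Hence a class of functions lies in the maxiset of some polynomial-time procedure if and only if it lies in $\mathcal G_h(s)$ for some polynomial-time score $h$.*

*Remark 2.* Part (b) is the classical plug-in construction of a predictive density. The new direction is part (a). Applying (b) and then (a) shows that the feedback procedures form a complete class: each polynomial-time procedure is matched or improved by one of them, in the maxiset sense, for all $s$ at once. No symmetry, convexity or sparsity is assumed of the class to be estimated.

### 4.3. A note on keep-or-kill rules

Restricting attention to keep-or-kill rules adds exactly one condition.

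**Corollary 4.7.** *Let $s>0$. A class lies in $\mathrm{MS}(\hat f,s)$ for some polynomial-time keep-or-kill procedure $\hat f$, possibly randomised, if and only if it lies in $\mathcal G_h(s)\cap W(s)$ for some polynomial-time score $h$.*

The rule in question keeps $\hat\theta_i$ when the $i$th coefficient of $\hat f^h_N$ is closer to $\hat\theta_i$ than to zero.

## 5. Combining scores to get larger maxisets

### 5.1. Taking the maximum of scores

Since Theorem 4.6 requires no regularity, the maximum used by Autin et al. (2012) can be applied to our scores with no side condition.

**Proposition 5.1.** *Let $h^{(1)},h^{(2)},\dots$ be scores, and suppose that one program computes $h^{(m)}_N$ in time polynomial in $N$ and $m$. Then*

$$h_N=\max_{1\le m\le N}\big(h^{(m)}_N-m\big)$$

*is a polynomial-time score, and for every $s>0$,*

$$\bigcup_{m\ge1}\mathcal G_{h^{(m)}}(s)\subset\mathcal G_h(s)\subset\mathrm{MS}(\hat f^h,s).$$

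Estimators that are already available can also be combined by aggregation (Nemirovski 2000). In Proposition 5.1, the components need not come with estimators. One may be derived from a thresholding rule by Theorem 4.6(b), a second from a compressor and a third from a test.

### 5.2. Limitation of the method

Our estimator evaluates the score away from the data, and the following example shows why. Let $k\ge1$, $\|\mu\|^2=k^{3/2}$ and

$$h(x)=\frac{\|\mu\|^2-k}{2}+k\Big\lfloor\frac{\langle\mu,x-\mu\rangle}{k}+\frac12\Big\rfloor .$$

Then $L_\mu-k\le h\le L_\mu$, so $h$ is a score and $K_h(\mu)\le k$. But $h$ is constant on the slab $|\langle\mu,x-\mu\rangle|<k/2$, whose probability under $\mathcal N(\mu,I)$ is at least $1-2e^{-\sqrt k/8}$. Evaluations at $e^{o(\sqrt k)}$ points, each having this law, therefore return the same number with probability tending to one. Equation (1) nevertheless gives a risk of order $k$, against $k^{3/2}$ for the zero estimator.

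The results have three limits.

- The polynomial in Theorem 4.4 has a high degree. We make no claim of practical speed.
- The score must have small redundancy on the *noisy* coefficients. A coder that works only for noiseless signals is not covered.
- Theorem 4.6 identifies the classes that can be reached, rather than the exact maxiset of each procedure. It does not decide whether a given class admits a good polynomial-time score.

## 6. Examples: compressors, criteria, tests and certificates

In this section, $M\ge1$ is fixed and $\|\mu\|^2\le M$. Every estimator uses a number of calls to the given function, and of other operations, that is polynomial in $N$ and $M$.

### 6.1. Lossless compressors

Consider a binary prefix code on $\mathbb Z^N$ with length function $\ell$. Apply it to the quantised data $V=\lfloor N(\mu+Z)\rfloor$, where the integer part is taken coordinatewise. Its Shannon redundancy in nats is

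$$\rho(\mu)=\ln(2)\,\mathbb E\,\ell(V)-\mathrm{Ent}(V),$$

where $\mathrm{Ent}$ denotes Shannon entropy.

**Corollary 6.1.** *From $2\mu+Z$ and calls to $\ell$, one can compute an estimator with risk at most $4\rho(\mu)+12$.*

Only the sizes of the compressed files are used, and the compressor need not be sequential.

### 6.2. Model selection without the selected model

Let $(\mu_m)$ be a countable family of vectors, with weights $c_m$ such that $\sum_me^{-c_m}\le1$. The value of the penalised least-squares criterion is

$$\Gamma(x)=\inf_m\big\{\tfrac12\|x-\mu_m\|^2+c_m\big\}.$$

**Corollary 6.2.** *Let $\widetilde\Gamma$ be measurable, with $\Gamma\le\widetilde\Gamma\le\Gamma+\Delta$ for a constant $\Delta$. From $2\mu+Z$ and calls to $\widetilde\Gamma$, one can compute an estimator with risk at most*

$$\inf_m\big\{2\|\mu-\mu_m\|^2+4c_m\big\}+4\Delta+8.$$

An oracle inequality of the Barron–Cover type therefore requires only the value of the criterion. That value may be in error by an amount of the order of the risk itself.

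### 6.3. Tests and certificates

Detection is believed to be computationally easier than estimation in some Gaussian models (Schramm and Wein 2022). The next result limits such gaps: an efficient test of level $e^{-b}$ and constant power yields an efficient estimator that recovers an energy of order $b$, once $b$ is large.

**Corollary 6.3.** *Let $\psi:\mathbb R^N\to\{0,1\}$ be a test with $\mathbb P(\psi(Z)=1)\le e^{-b}$, where $b>0$. From $2\mu+Z$ and calls to $\psi$, one can compute an estimator with risk at most*

$$\|\mu\|^2-b\,\mathbb P\big(\psi(\mu+Z)=1\big)+3.$$

Our last application needs no change of noise level.

**Corollary 6.4.** *Let $\Theta\subset\{\mu:\|\mu\|^2\le M\}$. Let $u:\mathbb R^N\to[0,\infty)$ be measurable, with $u(z)\ge\sup_{\mu\in\Theta}\langle\mu,z\rangle$ for every $z$. From $\mu+Z$ and calls to $u$, one can compute an estimator such that*

$$\sup_{\mu\in\Theta}\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\,u(Z)+1.$$

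When $u$ is the support function of a convex set containing $\Theta$, this is the familiar Gaussian width bound for least squares. The corollary extends it to any algorithm that certifies an upper bound, whether or not that algorithm comes from a convex relaxation.

## A. Appendix

We use the convexity, chain rule and data-processing properties of the relative entropy $\mathrm{KL}$. We also use the variational inequality

$$\mathbb E_P\,g\le\mathrm{KL}(P\,\|\,Q)+\ln\mathbb E_Q\,e^{g},\tag{A1}$$

valid for probability measures $P,Q$ and every $P$-integrable function $g$.

### A.1. Two technical lemmas and their proofs

The first lemma is the standard splitting of a Gaussian observation (Nemirovski 2000).

**Lemma A.1.** *Let $a_1,\dots,a_m$ satisfy $\sum_ja_j^2\le1$. From $x\sim\mathcal N(\mu,I)$, one can produce independent vectors $x^j\sim\mathcal N(a_j\mu,I)$ in $O(mN)$ operations, without knowing $\mu$.*

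*Proof.* By adding one weight, we may assume that $\sum_ja_j^2=1$. Draw independent standard Gaussian vectors $\eta_j$ and put

$$x^j=a_jx+\eta_j-a_j\sum_la_l\eta_l .$$

These vectors are jointly Gaussian with means $a_j\mu$. The covariance of $x^j$ and $x^k$ is $(a_ja_k+\delta_{jk}-a_ja_k)I=\delta_{jk}I$. ∎

**Lemma A.2.** *Let $h$ be a score, let $\|\mu\|^2\le M$, and put $\bar h=\min(\max(h,0),M)$. Then*

$$\ln\mathbb E\,e^{\bar h(Z)}-\mathbb E\,\bar h(\mu+Z)\le\tfrac32-\mathbb E\,h(\mu+Z).$$

*Proof.* Since $e^{\bar h}\le1+e^h$, we have $\mathbb Ee^{\bar h(Z)}\le2$. The inequality $t_+\le e^{t-1}$ gives

$$h-\bar h\le(h-M)_+\le(h-L_\mu)_++(L_\mu-M)_+\le e^{-1}\big(e^{h-L_\mu}+e^{L_\mu-M}\big).$$

Evaluate this at $\mu+Z$. The first exponential has mean at most one by Equation (3). The second has mean $e^{\|\mu\|^2-M}\le1$. It remains to note that $\ln2+2/e<3/2$. ∎

### A.2. Proof of Theorem 4.3

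Put $D(z)=H(z)-\langle\vartheta,z\rangle$ and

$$e_j=w_j-\vartheta,\qquad S=\frac1n\sum_{j<T}\mathbb E\|e_j\|^2,\qquad v=\frac{NM^2}{r}.$$

Since $H$ is bounded, $S$ is finite. With $\gamma_j=\vartheta/\sqrt n-Y^j$, the recursion (4) reads

$$X_{j+1}=X_j+\frac{e_j}{n}+\frac{\gamma_j}{\sqrt n}.\tag{A2}$$

The vector $\gamma_j$ is standard Gaussian and independent of $(X_0,\dots,X_j,e_j)$. Let $X^*=X_T+\sigma_TZ$, with $Z$ independent of everything else. We bound $\mathbb ED(X^*)-\mathbb ED(Z)$ from below and from above.

*Step 1: lower bound.* For $0\le j\le T$, let $G_j(x)=\mathbb ED(x+\sigma_jZ)$. These functions are smooth, and $\sigma_j^2\ge1/r$. Differentiating the Gaussian density gives

$$\nabla G_j(x)=\sigma_j^{-1}\mathbb E\big[H(x+\sigma_jZ)Z\big]-\vartheta .$$

For each unit vector $a$, it also gives

$$a^\top\nabla^2G_j(x)\,a=\sigma_j^{-2}\,\mathbb E\big[H(x+\sigma_jZ)(\langle a,Z\rangle^2-1)\big]\ge-Mr.$$

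The first formula shows that $\mathbb E[e_j\mid X_j]=\nabla G_j(X_j)$. Moreover,

$$\mathbb E\|e_j-\nabla G_j(X_j)\|^2\le\frac{NM^2}{n\sigma_j^2}\le v.$$

Therefore

$$\mathbb E\langle\nabla G_j(X_j),e_j\rangle=\mathbb E\|\nabla G_j(X_j)\|^2\ge\mathbb E\|e_j\|^2-v.$$

Because $\sigma_{j+1}^2+1/n=\sigma_j^2$, integration over $\gamma_j$ in Equation (A2) gives the identity

$$\mathbb E\,G_{j+1}(X_{j+1})=\mathbb E\,G_j(X_j+e_j/n).$$

By Taylor's formula, the right-hand side is at least

$$\mathbb E\,G_j(X_j)+\frac{\mathbb E\|e_j\|^2-v}{n}-\frac{Mr}{2n^2}\,\mathbb E\|e_j\|^2 .$$

Sum over $j<T$. Since $n=r^2$, $G_0(0)=\mathbb ED(Z)$ and $\mathbb EG_T(X_T)=\mathbb ED(X^*)$, we obtain

$$\mathbb ED(X^*)-\mathbb ED(Z)\ge\Big(1-\frac M{2r}\Big)S-v.\tag{A3}$$

*Step 2: upper bound.* Given $X_0,\dots,X_j$, the law of $X_{j+1}$ is a mixture of the laws $\mathcal N(X_j+e_j/n,I/n)$. By convexity, its relative entropy with respect to $\mathcal N(X_j,I/n)$ is at most

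$$\frac1{2n}\,\mathbb E\big[\|e_j\|^2\mid X_0,\dots,X_j\big].$$

Compare $(X_0,\dots,X_T,X^*)$ with the same process in which every $e_j$ is replaced by zero. By the chain rule, the relative entropy between the two is at most $S/2$. In the second process, the last vector is standard Gaussian because $T/n+\sigma_T^2=1$. Data processing and Equation (A1), applied to $pD$, now give

$$\mathbb ED(X^*)-\mathbb ED(Z)\le\frac1p\Big(\frac S2+\Lambda_p(\vartheta)\Big).\tag{A4}$$

*Step 3: conclusion.* Combine Equations (A3) and (A4), and divide by $1-1/(2p)\ge1/2$. This gives

$$S\le\frac{2\Lambda_p(\vartheta)}{2p-1}+2v+\frac MrS.\tag{A5}$$

We have $\Lambda_1(\vartheta)\le M+\|\vartheta\|^2/2$ and $M/r\le1/2$. Hence Equation (A5) with $p=1$ yields $S\le4M+2\|\vartheta\|^2+4v$. Inserting this in the last term of Equation (A5), for general $p$, we get

$$S\le\frac{2\Lambda_p(\vartheta)}{2p-1}+4v+\frac{4M^2+2M\|\vartheta\|^2}{r}.$$

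Finally, $\hat\vartheta-\vartheta$ is the average of $e_0,\dots,e_{T-1}$ and $r$ copies of $-\vartheta$. By convexity,

$$\mathbb E\|\hat\vartheta-\vartheta\|^2\le S+\|\vartheta\|^2/r.$$

The theorem follows, since $M\ge1$ and $N\ge1$. ∎

### A.3. Proof of Theorem 4.4

Draw the seed $\omega$ once and use it in every evaluation. Let $\bar h$ be as in Lemma A.2, and take $r=\lceil14NM^2\rceil$. The remainder in Theorem 4.3 is then at most one whenever $\|\vartheta\|^2\le2M$.

(a) Apply Lemma A.1 with weights $((1-\tau)\kappa)^{-1/2}$ and $(\tau/\kappa)^{1/2}$. After multiplying the first output by $\sqrt{1-\tau}$, we have independent vectors

$$U\sim\mathcal N\big(\mu,(1-\tau)I\big),\qquad Y\sim\mathcal N(\sqrt\tau\,\mu,I).$$

Conditionally on $(U,\omega)$, apply Theorem 4.3 with

$$H(z)=\bar h(U+\sqrt\tau z),\qquad\vartheta=\sqrt\tau\,\mu,\qquad p=1.$$

Put $\hat\mu=\hat\vartheta/\sqrt\tau$.

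Write $X=U+\sqrt\tau Z$, and let $\mathbb E_Z$ denote integration over $Z$ alone. Since $L_\mu(X)=L_\mu(U)+\langle\vartheta,Z\rangle$,

$$\Lambda_1(\vartheta)=\ln\mathbb E_Z\,e^{(\bar h-L_\mu)(X)}+\mathbb E_Z\,(L_\mu-\bar h)(X).$$

Unconditionally, $X$ has law $\mathcal N(\mu,I)$ and is independent of $\omega$. Jensen's inequality, the change of measure in Equation (3) and Lemma A.2 give

$$\mathbb E\Lambda_1(\vartheta)\le\ln\mathbb E\,e^{\bar h(Z)}+\tfrac12\|\mu\|^2-\mathbb E\,\bar h(\mu+Z)\le K_h(\mu)+\tfrac32 .$$

Thus $\tau\,\mathbb E\|\hat\mu-\mu\|^2\le2K_h(\mu)+4$.

(b) Lemma A.1 with two weights $1/\sqrt2$, followed by a rescaling, gives independent vectors $U\sim\mathcal N(\mu,I/2)$ and $Y\sim\mathcal N(\sqrt2\mu,I)$. Apply Theorem 4.3 conditionally with

$$H(z)=\bar h(U+z/\sqrt2),\qquad\vartheta=\sqrt2\,\mu,\qquad p=1,$$

and put $\hat\mu=\hat\vartheta/\sqrt2$. With $X=U+Z/\sqrt2$, a Gaussian shift gives

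$$\mathbb E_Z\,e^{H(Z)-\langle\vartheta,Z\rangle}=e^{\|\vartheta\|^2/2}\,\mathbb E_Z\,e^{H(Z-\vartheta)}=e^{\|\mu\|^2}\,\mathbb E_Z\,e^{\bar h(X-\mu)} .$$

Unconditionally, $X-\mu$ is standard Gaussian. Jensen's inequality and Lemma A.2 yield

$$\mathbb E\Lambda_1(\vartheta)\le\|\mu\|^2-\mathbb E\,h(\mu+Z)+\tfrac32 .$$

The claim follows from $2\,\mathbb E\|\hat\mu-\mu\|^2\le2\,\mathbb E\Lambda_1(\vartheta)+1$. ∎

### A.4. Proof of Theorem 4.6

(a) Set $\hat f^h_N=0$ for $N\le2$. For $N\ge4$, the first $N/4$ coordinates of $Y^{(N)}$ have the law of $2\mu_{N/4}(f)+Z$. Apply Theorem 4.4(a) to $h_{N/4}$, with $\tau=1/2$, $\kappa=4$ and $M=N^2$. Let $\hat f^h_N$ have coefficient vector $2\hat\mu/\sqrt N$, completed by zeros.

This procedure is polynomial-time and does not depend on $s$. As soon as $4N\ge\|f\|_2^2$,

$$\mathbb E\|\hat f^h_N-f\|_2^2\le\frac{16}{N}\Big(K_{h_{N/4}}\big(\mu_{N/4}(f)\big)+2\Big)+\sum_{i>N/4}\theta_i^2 .$$

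For $f\in\mathcal G_h(s)$, both terms are $O(N^{-2s/(1+2s)})$.

(b) The risk of $\hat f_N$ is at least $\sum_{i>N}\theta_i^2$, so $\mathrm{MS}(\hat f,s)\subset\mathcal B^{s/(1+2s)}_{2,\infty}$.

Replace $\hat f_N$ by its projection on the centred ball of radius $N$. This makes every risk finite, and does not increase the risk when $N\ge\|f\|_2$.

Let $N=2^J$. Given $x\in\mathbb R^N$, apply the construction of Lemma A.1 with weights $a_j=(2^j/N)^{1/2}$, $0\le j<J$. Call the outputs $x^0,\dots,x^{J-1}$. Run $\hat f_{2^j}$ on the first $2^j$ coordinates of $x^j$, with an independent seed for each $j$. Let $t_j\in\mathbb R^N$ be the resulting coefficient vector, completed by zeros. Define

$$h_N(x)=\sum_{j=1}^{J-1}\Big(2^{j/2}\langle t_{j-1},x^j\rangle-2^{j-1}\|t_{j-1}\|^2\Big),$$

an empty sum being zero. This is computed in polynomial time.

If $x$ is standard Gaussian, the $x^j$ are independent standard Gaussian vectors. Integrating successively over $x^{J-1},\dots,x^1$ gives $\mathbb Ee^{h_N(Z)}=1$. Hence $h_N$ is a score.

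If $x=\mu_N(f)+Z$, the $x^j$ are independent with laws $\mathcal N(2^{j/2}\theta^{(N)},I)$, where $\theta^{(N)}=(\theta_1,\dots,\theta_N)$. In particular, the input of $\hat f_{2^j}$ has the law of $Y^{(2^j)}$. Therefore

$$\mathbb E\,h_N(x)=\sum_{j=1}^{J-1}2^{j-1}\Big(\|\theta^{(N)}\|^2-\mathbb E\|t_{j-1}-\theta^{(N)}\|^2\Big).$$

For $J\ge1$, we have $\sum_{j=1}^{J-1}2^{j-1}=N/2-1$. It follows that

$$K_{h_N}\big(\mu_N(f)\big)\le\|f\|_2^2+\sum_{j=0}^{J-2}2^j\,\mathbb E\|\hat f_{2^j}-f\|_2^2 .$$

If $f\in\mathrm{MS}(\hat f,s)$, the $j$th term is $O(2^{j/(1+2s)})$. The sum is then $O(N^{1/(1+2s)})$, and so $f\in\mathcal C_h(s)$. ∎

### A.5. Proofs of Corollary 4.7 and Proposition 5.1

*Proof of Corollary 4.7.* For $i\le N$, let $o_i$ be a point of $\{0,\hat\theta_i\}$ nearest to $\theta_i$. Then $(o_i-\theta_i)^2=\min(\theta_i^2,\xi_i^2/N)$. With $c=\mathbb E\min(1,\xi_1^2)>0$, it follows that

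$$c\min(\theta_i^2,N^{-1})\le\mathbb E(o_i-\theta_i)^2\le\min(\theta_i^2,N^{-1}).$$

A keep-or-kill procedure errs by at least $|o_i-\theta_i|$ for $i\le N$, and by $|\theta_i|$ for $i>N$. Its maxiset therefore lies in $W(s)$. Together with Theorem 4.6(b), this proves necessity.

For sufficiency, let $t_i$ be the $i$th coefficient of $\hat f_N^h$. Let $\tilde\theta_i$ be a point of $\{0,\hat\theta_i\}$ nearest to $t_i$. Then

$$|\tilde\theta_i-\theta_i|\le|o_i-t_i|+|t_i-\theta_i|\le|o_i-\theta_i|+2|t_i-\theta_i| .$$

The risk of this keep-or-kill procedure is thus at most

$$2\sum_{i\le N}\min(\theta_i^2,N^{-1})+8\,\mathbb E\|\hat f^h_N-f\|_2^2,$$

and Theorem 4.6(a) applies. ∎

*Proof of Proposition 5.1.* We have $\mathbb Ee^{h_N(Z)}\le\sum_{m\ge1}e^{-m}<1$, and $h_N$ is computed in polynomial time. For $N\ge m$, the inequality $h_N\ge h_N^{(m)}-m$ gives $K_{h_N}\le K_{h_N^{(m)}}+m$. This proves the first inclusion. The second is Theorem 4.6(a). ∎

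### A.6. Proofs of the results of Section 6

*Proof of Corollary 6.1.* Put $q(x)=N^N2^{-\ell(\lfloor Nx\rfloor)}$. Kraft's inequality gives $\int q\le1$, so $h=\ln(q/\varphi)$ is a score. Its redundancy is

$$K_h(\mu)=\ln(2)\,\mathbb E\,\ell(V)-N\ln N-\frac N2\ln(2\pi e).$$

Let $U$ be uniform on $[0,1)^N$ and independent of $Z$. The vector $(V+U)/N$ has differential entropy $\mathrm{Ent}(V)-N\ln N$. Its $i$th coordinate is within $1/N$ of $\mu_i+Z_i$, and so has second moment about $\mu_i$ at most $(1+1/N)^2$. Since Gaussian laws maximise entropy for given second moments,

$$\mathrm{Ent}(V)-N\ln N\le\frac N2\ln(2\pi e)+N\ln(1+1/N).$$

Hence $K_h(\mu)\le\rho(\mu)+1$, and Equation (1) applies. ∎

*Proof of Corollary 6.2.* Put $h(x)=\|x\|^2/2-\widetilde\Gamma(x)$. Then $e^h\le\sum_me^{-c_m}e^{L_{\mu_m}}$, so $h$ is a score. For each $m$, we have $h\ge L_{\mu_m}-c_m-\Delta$, whence

$$K_h(\mu)\le\tfrac12\|\mu-\mu_m\|^2+c_m+\Delta .$$

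Apply Equation (1). ∎

*Proof of Corollary 6.3.* The function $h=b\psi-1$ satisfies $\mathbb Ee^{h(Z)}\le2/e<1$. Apply Theorem 4.4(b). ∎

*Proof of Corollary 6.4.* Put $p=12M$, $M'=pM$ and $r=\lceil22NM'^2\rceil$. Use Definition 4.2 with the bound $M'$ and the function

$$H(z)=M'-\min\big(u(-z),M'\big).$$

Project the output on the ball of radius $\sqrt M$. On $\Theta$, this does not increase the risk and makes it at most $4M$. We may therefore assume that $\mathbb Eu(Z)\le4M$.

Fix $\mu\in\Theta$ and write $t=\langle\mu,-z\rangle$. Since $t\le u(-z)$ and $\mathbb EH(Z)\ge M'-\mathbb Eu(Z)$,

$$H(z)-\mathbb EH(Z)-\langle\mu,z\rangle\le\mathbb Eu(Z)+(t-M')_+ .$$

Consequently,

$$\Lambda_p(\mu)\le p\,\mathbb Eu(Z)+\ln\big(1+e^{p^2M/2-pM'}\big)\le p\,\mathbb Eu(Z)+\ln2 .$$

The remainder in Theorem 4.3 is at most $1/2$. The risk is thus at most

$$\mathbb Eu(Z)+\frac{\mathbb Eu(Z)+2\ln2}{2p-1}+\frac12\le\mathbb Eu(Z)+\frac{6M}{p}+\frac12=\mathbb Eu(Z)+1 .\qquad∎$$
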